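# On the Price of Univariate Discretization for Naïve Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best cut points for one attribute of a naïve Bayesian classifier depend on all the other attributes. Nevertheless, attributes are usually discretized one at a time. We ask how many additional cut points make up for ignoring the others.

Error is measured under the distribution that the classifier estimates from $m$ examples, and the benchmark is the optimal multivariate discretization with $k$ cuts per attribute. For two classes we show that $\Theta(k\log m/\sqrt\varepsilon)$ univariately chosen cuts per attribute are necessary and sufficient to come within a factor $1+\varepsilon$ of the benchmark. For an additive loss $\varepsilon$ the answer is $\Theta(k/\sqrt\varepsilon)$. Neither bound depends on the number of attributes, and the cuts can be found in polynomial time. Both guarantees extend to any number of classes, with an overhead polynomial in that number and in $1/\varepsilon$.

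## 1 Introduction

The common discretization methods for Naïve Bayes are *univariate*: they choose the cut points of an attribute from its values and the class labels alone [4,8]. The classifier, however, combines the evidence of all attributes. Whether a cut is useful depends on the *context* that the other attributes provide.

Elomaa and Rousu [7] proved that in every context the error-minimizing cuts can be placed on segment borders. They observed that discarding further candidates seems difficult, because there are exponentially many contexts. They also contrasted linear-time univariate optimization with Rousu's NP-completeness result for multivariate discretization [17].

This contrast suggests a question that, to our knowledge, has not been studied. Suppose that a univariate method is allowed more cuts than the multivariate optimum. How many does it need in order to do essentially as well? One would expect the answer to grow with the number of attributes, since each of them is discretized blindly and may add its own loss.

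We show that it does not grow at all. This holds even for relative error, although the optimal error may be exponentially small in the number of attributes. For two classes we determine the required number of cuts up to an absolute constant.

Section 2 defines the error and Sect. 3 reviews earlier work. In Sect. 4 we give the method, prove matching bounds for two classes, and extend the upper bounds to more classes. Section 5 concludes.

## 2 Naïve Bayes and Its Error

The sample has $m$ examples, $n$ numerical attributes, and $K$ classes. Let $\pi_c>0$ be the frequency of class $c$, and let $P_i(I\mid c)$ be the fraction of class $c$ whose $i$th attribute lies in the interval $I$.

A *discretization* $\mathbf D=(D_1,\dots,D_n)$ gives a set of cut points for each attribute. It divides the input space into cells $X=I_1\times\dots\times I_n$. Naïve Bayes computes

$$y_c(X)=\pi_c\prod_{i=1}^n P_i(I_i\mid c)$$

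and predicts a class with the largest value. Its error is

$$\mathrm{err}(\mathbf D)=\sum_X\Big(\sum_c y_c(X)-\max_c y_c(X)\Big).\tag{1}$$

This is the quantity minimized in Theorem 2 of [7]. It equals the training error when the attributes are independent given the class in the sample. We make no claim about the training error of other samples.

Adding cuts never increases (1). We write $\mathrm{opt}_k$ for its minimum over the discretizations with $|D_i|\le k$ for all $i$, where $k\ge1$. A *univariate rule* computes the cuts of each attribute deterministically from that attribute and the class labels.

## 3 Discretizing One Attribute at a Time

The examples that share a value of an attribute form a *bin*. Merging adjacent bins with equal relative class distributions gives *segments*. By Theorem 2 of [7], $\mathrm{opt}_k$ is attained with all cuts on segment borders, so we take these as our *candidate* cuts. Our upper bound proofs work for any finite candidate set.

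On $B$ segments, a sum of interval scores can be minimized over $t$ cuts in $O(tB^2)$ operations [6,11]. For weighted misclassification error, $O(tB)$ operations suffice (the Auer–Birkendorf algorithm, see [7]). These are our only subroutines.

Hsu, Huang, and Wong [13] explain the success of simple discretization methods through Dirichlet priors, without a comparison to the multivariate optimum. The approximation algorithms for separating points by axis-parallel cuts [3,5] inspect all attributes together and label cells freely.

An elementary guarantee for (1) comes from cutting on both sides of $g$ equally spaced quantiles of each class. Any cut can then be moved to a chosen one while displacing at most a fraction $1/g$ of each class, so the loss is at most $nk/g$. For two classes this takes $O(nk/\varepsilon)$ cuts per attribute and gives only an additive bound.

The closest results concern quantization in hypothesis testing. Kartowsky and Tal [14] show that reducing one variable to $g$ values loses $O(g^{-2/(K-1)})$ of its mutual information with the class, for fixed $K$. Bhatt et al. [1] and Pensia, Jog, and Loh [15] preserve a constant fraction of the mutual information or the Hellinger distance with logarithmically many values. Feng, Liu, and Liu [9] approximate the total variation distance of product distributions by merging likelihood ratios, using a number of values that grows with $n$. All these methods may merge nonadjacent values. With intervals one cannot compete with the undiscretized attribute, since alternating labels require $m-1$ cuts. This is why our benchmark is $\mathrm{opt}_k$.

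We borrow several ideas. The order on likelihood ratio distributions used below is Blackwell's [2], and it also underlies [9]. Reducing many losses to weighted errors goes back to Schervish [18], and serving many losses with one object is the theme of omniprediction [12]. The exponent $1/2$ is that of approximating a concave function by tangents [16]. Replacing factors one by one after smoothing is Lindeberg's method, and Sect. 4.6 uses the increment argument of regularity lemmas [10]. The main new steps are Lemmas 1–3, which keep the losses from accumulating over the attributes.

## 4 Matching the Multivariate Optimum

Until Sect. 4.6 there are two classes. For use in that section, we allow each attribute a set $Z$ of candidate cuts that are always present and are not counted. The main case is $Z=\emptyset$.

### 4.1 Loss Curves and Smooth Contexts

For a nonnegative measure $\mu$ on $(0,\infty)$, define its *loss curve*

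$$L[\mu](\theta)=\int\min(x,\theta)\,d\mu(x),\qquad\theta>0.$$

Write $\mu\preceq\mu'$ if $L[\mu]\le L[\mu']$ everywhere. Let $\mu\nu$ be the image of $\mu\otimes\nu$ under multiplication. This product is commutative, associative, and distributive, and its identity $\iota$ is the unit mass at 1. We have

$$L[\mu\nu](\theta)=\int z\,L[\mu](\theta/z)\,d\nu(z).\tag{2}$$

Hence $\preceq$ is preserved by addition and by multiplication with a nonnegative measure.

Fix an attribute, and let $p(I)$ and $q(I)$ be the fractions of classes 1 and 2 in $I$. For a set $V$ of candidates, let $\mu_V$ place mass $q(I)$ at $p(I)/q(I)$ for each interval $I$ of $Z\cup V$ with $p(I)q(I)>0$. Its loss curve is

$$L_V(\theta)=\sum_I\min\big(p(I),\theta q(I)\big)\le\min(1,\theta).$$

Adding cuts to $V$ can only lower this curve. Cells in which one class has weight zero contribute no error, so

$$\mathrm{err}(\mathbf Z\cup\mathbf D)=\pi_1\,L[\mu_{D_1}\cdots\mu_{D_n}](\pi_2/\pi_1).\tag{3}$$

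By (2) and (3), a context amounts to a weighting of the thresholds $\theta$. Our first lemma shows that when the weights vary slowly, a constant factor more cuts removes the loss entirely. Throughout, $t=10k$.

**Lemma 1.** *Let $W\subset(0,\infty)$ be a bounded interval, and let $V$ minimize $\int_W L_V$ among the sets of at most $t$ candidates. Let $w$ be a positive continuous function with $\sup_W w\le4\inf_W w$. Then $\int_W wL_V\le\int_W wL_D$ for every set $D$ of at most $k$ candidates.*

*Proof.* Enlarging $V$ within the bound $t$ cannot lower the integral, so it leaves $L_V$ unchanged on $W$. We may thus assume that $V\cap Z=\emptyset$ and that either $Z\cup V$ contains all candidates or $|V|=t$. The first case is trivial.

Call $v\in V$ *near* if it belongs to $D$ or bounds an interval of $Z\cup V$ that $D$ subdivides. At most $2k$ cuts are near. By taking every second one of the others, we obtain a set $Y$ of $4k$ cuts, none of them near and no two bounding the same interval.

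Put $g=L_V-L_{V\cup D}\ge0$, and for $v\in Y$ put $l_v=L_{V\setminus\{v\}}-L_V\ge0$. Inserting $D$ and deleting the individual cuts of $Y$ affect disjoint intervals. Therefore, for all $Y'\subseteq Y$,

$$L_{(V\cup D)\setminus Y'}=L_V-g+\sum_{v\in Y'}l_v .$$

If $|Y'|=k$, the set on the left has at most $t$ cuts, and optimality gives $\int_W g\le\int_W\sum_{Y'}l_v$. Summing over four disjoint such sets gives $4\int_W g\le\int_W\sum_Y l_v$. The bound on $w$ now implies $\int_W wg\le\int_W w\sum_Y l_v$. Since $D\subseteq(V\cup D)\setminus Y$,

$$\int_W wL_V\le\int_W wL_{(V\cup D)\setminus Y}\le\int_W wL_D.\qquad\square$$

### 4.2 Choosing the Cut Points

We apply Lemma 1 on a collection of intervals of thresholds, called windows. They are chosen from the concave, nondecreasing, piecewise linear function

$$E(\theta)=\min_{|V|\le t}L_V(\theta).$$

Let $E'$ be its left derivative. The *mass* of $W=[a,b)$ is $M(W)=E'(a)-E'(b)$.

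An *octave* $O_r=[2^r,2^{r+1})$ is divided at *resolution* $s=2^J$ as follows. Put

$$s_j=8^js,\qquad N_j=2^{-j}s\qquad(0\le j\le J).$$

1. The windows of level 0 are the $s$ equal half-open parts of $O_r$.
2. The $N_j$ windows of level $j$ with the largest masses are *heavy*. Ties are broken in a fixed way.
3. If $j<J$, each heavy window of level $j$ is split into eight equal windows of level $j+1$.

A window of level $j$ has length $2^r/s_j$. The unsplit windows, or *leaves*, tile the octave, and there are at most $s+7\sum_jN_j\le15s$ of them. Let $M_{r,j}$ be the least mass of a heavy window of level $j$ in $O_r$. Every leaf of that level has mass at most $M_{r,j}$. For $j=J$ this holds because $N_J=1$.

Our rule divides a range of consecutive octaves, specified in Sect. 4.4, and forms a family $\mathcal F$ of sets of at most $t$ candidates:

- for each leaf $W$, a set $V$ that minimizes $\int_W L_V$;
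- for each leaf endpoint $\theta$, a set $V$ with $L_V=E$ on a left neighborhood of $\theta$.

It outputs $U=\bigcup\mathcal F$, which has $O(k)$ cuts per leaf.

Sets of the first kind minimize a sum of explicit interval scores. For the second kind, note that $E(\theta)$ is the least weighted error $\alpha+\theta\alpha'$ of a labeling of the segments that changes at most $t$ times outside $Z$. Breaking ties toward the largest $\alpha'$ gives both the required set and $E'(\theta)=\alpha'$. The rule thus spends $O(kB^2)$ arithmetic operations per leaf.

For the analysis, let $\nu$ be the measure with

$$L[\nu]=\min_{V\in\mathcal F}L_V .$$

It exists because the right side is concave, piecewise linear, zero at the origin, and eventually constant. The atoms of $\nu$ are its drops in slope. Clearly $\mu_U\preceq\nu$. Since $L[\nu](\theta)\le\min(1,\theta)$, both the total mass and the first moment of $\nu$ are at most 1.

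We have $L[\nu]\ge E$, with equality at every leaf endpoint and just to its left. Hence $\nu(W)=M(W)$ for every window $W$. On a leaf $[a,b)$, concavity gives

$$L[\nu](\theta)\le E(a)+E'(a)(\theta-a),\qquad E(\theta)\ge E(a)+E'(b)(\theta-a).$$

So on every leaf of level $j$ in $O_r$,

$$L[\nu](\theta)-E(\theta)\le 2^rM_{r,j}/s_j.\tag{4}$$

### 4.3 The Losses Do Not Accumulate

Actual contexts are discrete, so Lemma 1 does not apply to them directly. Using (4) for every attribute would give a loss growing with $n$. However, the right side of (4) is large only when $\nu$ has substantial mass in $N_j$ different windows. That mass smooths the context seen by the other attributes. We now make this trade precise.

Fix $s=2^J\ge8$. Designate some of the octaves divided at resolution $s$ as *main*. For $0\le j\le J$, let $\kappa_j$ be the measure with density

$$\frac{s_j(s_j+1)}{2s_j+1}\min\big(z^{s_j-1},z^{-s_j-2}\big),$$

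and let $\kappa_{J+1}=\iota$. Integration shows that, for $j\le J$, the measure $\kappa_j$ has mass 1, first moment 1, and

$$L[\kappa_j](\theta)=\min(1,\theta)\Big(1-\frac{e^{-s_j|\ln\theta|}}{2s_j+1}\Big).\tag{5}$$

In particular, $\kappa_0\preceq\kappa_1\preceq\dots\preceq\kappa_{J+1}=\iota$.

Let $H$ be the measure with density $x^{-3/2}/4$, and write $\beta(\mu)=\int\sqrt x\,d\mu$. Then $L[H](\theta)=\sqrt\theta$, and (2) gives

$$L[\mu H](\theta)=\beta(\mu)\sqrt\theta.\tag{6}$$

The functional $\beta$ is multiplicative. By the Cauchy–Schwarz inequality it is at most 1 on $\nu$ and on every $\mu_V$.

In this subsection we assume that, for some $\delta\ge0$,

$$L[\nu](\theta)\le E(\theta)+\delta\big(1-\beta(\nu)\big)\sqrt\theta\quad\text{outside the main octaves.}\tag{7}$$

For a main octave $O_r$, define

$$R_{r,j}=2^{-j-1}\sum_W\frac{M_{r,j}}{M(W)}\,\nu|_W ,$$

where $W$ ranges over its heavy windows of level $j$. If $M_{r,j}=0$, put $R_{r,j}=0$. Let $R_j$ be the sum of the $R_{r,j}$ over the main octaves, and let $\eta_j=7\cdot2^{-j}/s^2$.

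**Lemma 2.** *Assume (7), and let $D$ be a set of at most $k$ candidates. Then*

*(a) $\nu-\sum_{j=0}^JR_j$ is a nonnegative measure;*

*(b) $(1-\eta_j)R_j\preceq R_j\kappa_j$ for $0\le j\le J$;*

*(c) for $0\le\ell\le J+1$,*

$$\Big(\nu-\sum_{j<\ell}\eta_jR_j\Big)\kappa_\ell\preceq\Big(\mu_D+\delta\big(1-\beta(\nu)\big)H\Big)\kappa_\ell .$$

*Proof.* (a) Windows of one level are disjoint, so $R_j\le2^{-j-1}\nu$ as measures.

(b) The measure $R_{r,j}$ gives mass $u=2^{-j-1}M_{r,j}$ to each of $N_j$ windows in $O_r$. Hence

$$L[R_{r,j}](\theta)\ge N_j\,u\min(2^r,\theta).\tag{8}$$

On the logarithmic scale these windows have length at least $1/(2s_j)$. Counting them outward from $\theta$ gives

$$\sum_W\sup_{x\in W}e^{-s_j|\ln(x/\theta)|}\le1+2\sum_{i\ge0}e^{-i/2}<7 .$$

By (2), (5), and (8),

$$\begin{aligned}L[R_{r,j}](\theta)-L[R_{r,j}\kappa_j](\theta)&=\frac1{2s_j+1}\int\min(x,\theta)\,e^{-s_j|\ln(x/\theta)|}\,dR_{r,j}(x)\\&\le\frac{7u\min(2^r,\theta)}{s_j}\le\frac{7}{s_jN_j}L[R_{r,j}](\theta).\end{aligned}$$

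Since $s_jN_j=4^js^2$, the last coefficient is at most $\eta_j$. Summing over $r$ proves (b).

(c) Put

$$\Delta(y)=L[\nu](y)-\sum_{j<\ell}\eta_jL[R_j](y)-L_D(y)-\delta\big(1-\beta(\nu)\big)\sqrt y .$$

As $E\le L_D$, assumption (7) gives $\Delta\le0$ outside the main octaves. On a leaf of level $j<\ell$ in a main octave $O_r$, inequality (8) gives $\eta_jL[R_j]\ge\frac72\,2^rM_{r,j}/s_j$. So $\Delta\le0$ there too, by (4). This settles the case $\ell=J+1$.

Let $\ell\le J$ and fix $\theta$. Substituting $y=\theta/z$ in (2), we must show that $\int_0^\infty w\Delta\le0$, where

$$w(y)=\min\big(\theta^{s_\ell+1}y^{-s_\ell-2},\ \theta^{-s_\ell}y^{s_\ell-1}\big).$$

It remains to consider the leaves $W=[a,b)$ of level at least $\ell$ in the main octaves. For these, $b/a\le1+1/s_\ell$, so $w$ varies on $W$ by a factor of at most $(1+1/s_\ell)^{s_\ell+2}\le e^{5/4}<4$. Let $V\in\mathcal F$ be the set chosen for $W$. Then $\Delta\le L_V-L_D$, and Lemma 1 gives $\int_W w\Delta\le0$. $\square$

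Part (c) trades the loss of an attribute for a small fraction of each $R_j$. Part (b) says that on $R_j$ we may pass cheaply to the stronger smoothing $\kappa_j$. Stronger smoothing allows a better approximation factor, and the difference pays for the loss.

**Lemma 3.** *Suppose that the measures $\nu_1,\dots,\nu_n$ of the attributes satisfy (7) with the same $s$ and $\delta$. If each $D_i$ consists of at most $k$ candidates, then*

$$\nu_1\cdots\nu_n\preceq(1-28/s^2)^{-1}\big(\mu_{D_1}\cdots\mu_{D_n}+\delta H\big).$$

*Proof.* Let $\gamma_0=1$ and $\gamma_{j+1}=\gamma_j/(1-\eta_j)^2$. Write $F=\nu_1\cdots\nu_n$, $G=\mu_{D_1}\cdots\mu_{D_n}$, and $G^+=G+\delta H$. We prove by induction on $n$ that

$$F\kappa_\ell\preceq\gamma_\ell\,G^+\kappa_\ell\qquad\text{for all }0\le\ell\le J+1.\tag{9}$$

The lemma follows from the case $\ell=J+1$, because $\prod_j(1-\eta_j)^2\ge1-2\sum_j\eta_j\ge1-28/s^2$.

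For $n=0$ we have $F=G=\iota$, and (9) is clear. Assume (9), add an attribute with data $\nu$, $R_j$, $D$, and fix $\ell$. For $j<\ell$, apply in turn $\kappa_\ell\preceq\iota$, Lemma 2(b), the hypothesis at level $j$, and $\kappa_j\preceq\kappa_\ell$:

$$R_jF\kappa_\ell\preceq R_jF\preceq\frac{R_jF\kappa_j}{1-\eta_j}\preceq\frac{\gamma_j\,R_jG^+\kappa_j}{1-\eta_j}\preceq\gamma_\ell(1-\eta_j)\,R_jG^+\kappa_\ell .$$

The last step also uses $\gamma_j/(1-\eta_j)^2=\gamma_{j+1}\le\gamma_\ell$. By Lemma 2(a) and the hypothesis at level $\ell$,

$$\Big(\nu-\sum_{j<\ell}R_j\Big)F\kappa_\ell\preceq\gamma_\ell\Big(\nu-\sum_{j<\ell}R_j\Big)G^+\kappa_\ell .$$

Adding these relations and writing $\nu^-=\nu-\sum_{j<\ell}\eta_jR_j$, we get

$$\nu F\kappa_\ell\preceq\gamma_\ell\big(\nu^-G\kappa_\ell+\delta\,\nu^-H\kappa_\ell\big).$$

By (6), $GH\preceq H$ and $\nu^-H\preceq\beta(\nu)H$. Together with Lemma 2(c), this gives

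$$\nu^-G\kappa_\ell\preceq\Big(\mu_DG+\delta\big(1-\beta(\nu)\big)H\Big)\kappa_\ell,\qquad\delta\,\nu^-H\kappa_\ell\preceq\delta\beta(\nu)H\kappa_\ell .$$

The right sides add up to $(\mu_DG+\delta H)\kappa_\ell$, which completes the induction. $\square$

### 4.4 A Sufficient Number of Cut Points

It remains to choose the octaves and their resolutions so that (7) holds.

**Theorem 1.** *Let $K=2$ and $0<\varepsilon\le1$. There are polynomial-time univariate rules whose outputs $\mathbf U$ have the following properties, for every $n$ and every $\mathbf D$ with at most $k$ candidates per attribute.*

*(i) With $O(k\log m/\sqrt\varepsilon)$ cuts per attribute,*

$$\mathrm{err}(\mathbf Z\cup\mathbf U)\le(1+\varepsilon)\,\mathrm{err}(\mathbf Z\cup\mathbf D).$$

*(ii) With $O(k/\sqrt\varepsilon)$ cuts per attribute,*

$$\mathrm{err}(\mathbf Z\cup\mathbf U)\le\mathrm{err}(\mathbf Z\cup\mathbf D)+2\varepsilon\sqrt{\pi_1\pi_2}.$$

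*In particular, when $\mathbf Z$ is empty, the errors are at most $(1+\varepsilon)\,\mathrm{opt}_k$ and $\mathrm{opt}_k+\varepsilon$, respectively.*

*Proof.* Let $s=2^J$ be the least power of two with $s^2\ge56/\varepsilon$. Then $s\ge8$ and $(1-28/s^2)^{-1}\le1+\varepsilon$. Whenever (7) holds, Lemma 3, equation (3), and $\mu_{U_i}\preceq\nu_i$ give

$$\mathrm{err}(\mathbf Z\cup\mathbf U)\le(1+\varepsilon)\big(\mathrm{err}(\mathbf Z\cup\mathbf D)+\delta\sqrt{\pi_1\pi_2}\big).\tag{10}$$

(i) Let $\rho=\lceil\log_2m\rceil$. Divide all octaves in $[2^{-\rho},2^\rho)$ at resolution $s$, and make them all main. There are at most $30\rho s$ leaves.

Every atom of every $\mu_V$ lies in $[1/m,m]$. So $L[\nu]$ and $E$ are both proportional to $\theta$ below $2^{-\rho}$ and constant above $2^\rho$. They agree at these two points, so (7) holds with $\delta=0$.

(ii) Use the octaves $O_r$ with $-4J\le r<4J$, which tile $[s^{-4},s^4)$. Divide $O_r$ at resolution $\sigma_r=s\,2^{-\lfloor d/4\rfloor}$, where $d=\max(r,-r-1)$. As $\sum_r\sigma_r\le16s$, there are $O(s)$ leaves. The main octaves are $O_{-1}$ and $O_0$. Put

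$$\Gamma=\nu\big((0,\tfrac12]\big)+\int_{[2,\infty)}x\,d\nu .$$

The function $(\sqrt x-1)^2$ is at least $1/12$ for $x\le1/2$ and at least $x/12$ for $x\ge2$. Hence

$$\Gamma\le12\int(\sqrt x-1)^2\,d\nu\le24\big(1-\beta(\nu)\big).$$

We claim that the gap $L[\nu](\theta)-E(\theta)$ is at most $\Gamma\sqrt\theta/s^2$ outside $[1/2,2)$. There are three cases.

- *$\theta$ lies in a divided octave $O_r$.* At level $j$ this octave has $2^{-j}\sigma_r$ heavy windows, so $M_{r,j}\le2^j\nu(O_r)/\sigma_r$. By (4) at resolution $\sigma_r$, the gap is at most $2^r\nu(O_r)/\sigma_r^2\le2^{r+|r|/2}\nu(O_r)/s^2$. This is at most $2^r\nu(O_r)\sqrt\theta/s^2$ for $r\ge1$, and at most $\nu(O_r)\sqrt\theta/s^2$ for $r\le-2$.
- *$\theta\ge s^4$.* Here $E(\theta)\ge E(s^4)=L[\nu](s^4)$. The gap is thus at most $\int_{[s^4,\infty)}x\,d\nu\le\Gamma\le\Gamma\sqrt\theta/s^2$.
- *$\theta<s^{-4}$.* Concavity gives $E(\theta)\ge\theta s^4E(s^{-4})\ge\theta\,\nu([s^{-4},\infty))$. Also $L[\nu](\theta)\le\theta\,\nu((0,\infty))$. The gap is thus at most $\theta\Gamma\le\Gamma\sqrt\theta/s^2$.

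So (7) holds with $\delta=24/s^2\le3\varepsilon/7$. The assertion follows from (10) and $\mathrm{err}(\mathbf Z\cup\mathbf D)\le\min(\pi_1,\pi_2)\le\sqrt{\pi_1\pi_2}$. $\square$

The rules use neither $n$ nor the priors, and the proofs of (i) and (ii) hold for arbitrary positive weights $\pi_1,\pi_2$. The same cuts therefore remain valid when misclassification costs change, or when attributes are added or removed.

### 4.5 A Necessary Number of Cut Points

Both bounds are tight, and a single unseen binary attribute suffices to show it.

**Theorem 2.** *Let $0<\varepsilon\le1/200$ and $m\ge(k/\varepsilon)^2$. Consider samples with two classes, two attributes, and at most $m$ examples. A univariate rule that guarantees error at most $(1+\varepsilon)\,\mathrm{opt}_k$ places $\Omega(k\log m/\sqrt\varepsilon)$ cuts on some attribute. One that guarantees $\mathrm{opt}_k+\varepsilon$ places $\Omega(k/\sqrt\varepsilon)$ cuts on some attribute.*

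*Proof.* Let $h=\lfloor1/(7\sqrt\varepsilon)\rfloor\ge2$, and let $\Lambda\ge1$ be an integer. For $1\le r\le\Lambda$ and $0\le j<h$, a bin of type $(r,j)$ contains

$$a=2^{2\Lambda-r}(h+j)\quad\text{and}\quad b=2^{2\Lambda+r}h$$

examples of classes 1 and 2. Its ratio is $a/b=4^{-r}(1+j/h)$. A *ramp* lists one bin of each type in order of ratio. The first attribute consists of $k$ ramps, alternately ascending and descending. The number of examples is $m'\le3kh^28^\Lambda$.

Suppose that the rule chooses a set $U$ of fewer than $k\Lambda(h-1)/2$ cuts for this attribute. Then, for some $r$ and some $j\le h-2$, the border between types $(r,j)$ and $(r,j+1)$ is uncut in more than $k/2$ ramps. Let

$$\theta=4^{-r}\Big(1+\frac{j+1/2}{h}\Big)<1 .$$

For every bin, $\theta b$ is an integer. Give the second attribute the value 0 on all examples of class 1 and on $\theta b$ examples of class 2 in each bin. Give it the value 1 on the rest.

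Cutting the second attribute can only help. With that cut, the error is $C(U)/m'$, where

$$C(U)=\sum_I\min\big(a(I),\theta b(I)\big)$$

and $a(I)$, $b(I)$ are the class counts of the interval $I$.

One cut per ramp, placed where the ratio crosses $\theta$, attains the least possible value $C^*=\sum_{\text{bins}}\min(a,\theta b)$. So $\mathrm{opt}_k=C^*/m'>0$. Bound the minimum by $a$ for the types with first index at least $r$, and by $\theta b$ for the others. This gives

$$C^*\le kh^2\,4^\Lambda\Big(2\sum_{r'\ge r}2^{-r'}+2\cdot4^{-r}\sum_{r'<r}2^{r'}\Big)\le6kh^2\,2^{2\Lambda-r}.$$

An interval of $U$ contributes to $C(U)-C^*$ the smaller of $\sum(a-\theta b)_+$ and $\sum(\theta b-a)_+$, both summed over its bins. Each unseparated pair of types $(r,j)$ and $(r,j+1)$ adds $2^{2\Lambda-r-1}$ to both sums. Therefore

$$C(U)-C^*\ge\frac k4\,2^{2\Lambda-r}\ge\frac{C^*}{24h^2}>\varepsilon C^*.$$

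For the first claim, take $\Lambda=\lfloor\frac12\log_8m\rfloor$, so that $m'\le(k/\varepsilon)\sqrt m\le m$. For the second, take $\Lambda=1$. Then $m'\le24kh^2\le m$, and the excess error is at least $(k/2)/m'\ge1/(48h^2)>\varepsilon$. $\square$

In these samples the attributes are exactly independent given the class. Theorem 2 therefore holds for the training error as well.

### 4.6 Any Number of Classes

Theorem 1 does not directly control the error on many classes. What can be bounded pair by pair is the gain from *adding* the competitor's cuts to ours. We repeat the two-class rule until this gain must have been small at some stage. This is the purpose of the sets $Z$.

**Theorem 3.** *Let $0<\varepsilon\le1$. For $K$ classes and any number of attributes, a polynomial-time univariate rule attains error at most $(1+\varepsilon)\,\mathrm{opt}_k$ with $O(K^{7/2}\varepsilon^{-3/2}k\log m)$ cuts per attribute. Another attains $\mathrm{opt}_k+\varepsilon$ with $O(K^{7/2}\varepsilon^{-3/2}k)$ cuts per attribute.*

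*Proof.* Consider the sum of the pairwise errors,

$$\Phi(\mathbf D)=\sum_{c<c'}\sum_X\min\big(y_c(X),y_{c'}(X)\big).$$

Let $S_j(y)$ be the sum of the $j$ smallest coordinates of $y$. Then

$$\mathrm{err}=\sum_XS_{K-1}(y(X)),\qquad\Phi=\sum_X\sum_{j=1}^{K-1}S_j(y(X)).$$

Hence $\Phi\le(K-1)\,\mathrm{err}$. Each $S_j$ is a minimum of linear functions and so is superadditive. It follows that adding cuts never increases $\Phi-\mathrm{err}$. In other words, adding cuts lowers $\mathrm{err}$ by no more than it lowers $\Phi$.

Put $\varepsilon'=\varepsilon/(2K)$ and $T=\lceil4K/\varepsilon\rceil$, and let $\mathbf Z^0$ be empty. To obtain $\mathbf Z^{j+1}$, run the rule of Theorem 1 for every pair of classes, with accuracy $\varepsilon'$ and with the cuts $\mathbf Z^j$ present, and add all the resulting cuts. Use the original candidate sets throughout, and output $\mathbf Z^{T+1}$. This rule is univariate and uses the stated number of cuts.

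Let $\mathbf D$ consist of candidates and attain $\mathrm{opt}_k$. For the relative bound, use Theorem 1(i) and put $A=(K-1)\,\mathrm{opt}_k$. For the additive bound, use Theorem 1(ii) and put $A=K-1$, noting that $\sum_{c<c'}2\sqrt{\pi_c\pi_{c'}}\le K-1$. In both cases $\Phi(\mathbf Z^j\cup\mathbf D)\le\Phi(\mathbf D)\le A$, and

$$\Phi(\mathbf Z^{j+1})\le\Phi(\mathbf Z^j\cup\mathbf D)+\varepsilon'A .$$

In particular, $\Phi(\mathbf Z^1)\le2A$. As $\Phi\ge0$, some $j\in\{1,\dots,T\}$ satisfies $\Phi(\mathbf Z^j)-\Phi(\mathbf Z^{j+1})\le2A/T$. For this $j$,

$$\mathrm{err}(\mathbf Z^j)-\mathrm{err}(\mathbf Z^j\cup\mathbf D)\le\Phi(\mathbf Z^j)-\Phi(\mathbf Z^j\cup\mathbf D)\le\Big(\frac2T+\varepsilon'\Big)A\le\frac{\varepsilon A}{K}.$$

Thus $\mathrm{err}(\mathbf Z^{T+1})\le\mathrm{err}(\mathbf Z^j)\le\mathrm{opt}_k+\varepsilon A/K$, which gives both claims. $\square$

## 5 Conclusion

An attribute of Naïve Bayes has exponentially many contexts, but one set of segment borders, computed from that attribute alone, serves them all nearly optimally. For two classes it must be larger than the multivariate optimum by a factor $\Theta(\log m/\sqrt\varepsilon)$ for relative error and $\Theta(1/\sqrt\varepsilon)$ for additive error. Up to a constant factor, ignoring any number of attributes costs no more than ignoring one.

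For a fixed number of classes greater than two, we have not determined the dependence on $\varepsilon$, and the exponent $3/2$ in Theorem 3 may not be optimal. It is also open what can be achieved when the attributes share one total budget of cuts. Finally, our constants are large, and we have not evaluated the rule empirically.

## References

1. Bhatt, A., Nazer, B., Ordentlich, O., Polyanskiy, Y.: Information-distilling quantizers. IEEE Trans. Inf. Theory **67** (2021)
2. Blackwell, D.: Equivalent comparisons of experiments. Ann. Math. Statist. **24** (1953) 265–272
3. Călinescu, G., Dumitrescu, A., Karloff, H., Wan, P.-J.: Separating points by axis-parallel lines. Int. J. Comput. Geom. Appl. **15** (2005) 575–590
4. Dougherty, J., Kohavi, R., Sahami, M.: Supervised and unsupervised discretization of continuous features. In: Proc. ICML (1995) 194–202
5. Elomaa, T., Kujala, J., Rousu, J.: Approximation algorithms for minimizing empirical error by axis-parallel hyperplanes. In: Proc. ECML (2005)
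6. Elomaa, T., Rousu, J.: General and efficient multisplitting of numerical attributes. Mach. Learn. **36** (1999) 201–244
7. Elomaa, T., Rousu, J.: On decision boundaries of naïve Bayes in continuous domains. In: Proc. PKDD. LNAI 2838 (2003) 144–155
8. Fayyad, U.M., Irani, K.B.: Multi-interval discretization of continuous-valued attributes for classification learning. In: Proc. IJCAI (1993) 1022–1027
9. Feng, W., Liu, L., Liu, T.: On deterministically approximating total variation distance. In: Proc. SODA (2024). arXiv:2309.14696
10. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19** (1999) 175–220
11. Fulton, T., Kasif, S., Salzberg, S.: Efficient algorithms for finding multi-way splits for decision trees. In: Proc. ICML (1995) 244–251
12. Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U.: Omnipredictors. In: Proc. ITCS (2022)
13. Hsu, C.-N., Huang, H.-J., Wong, T.-T.: Why discretization works for naive Bayesian classifiers. In: Proc. ICML (2000) 399–406
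14. Kartowsky, A., Tal, I.: Greedy-merge degrading has optimal power-law. arXiv:1701.02119 (2017)
15. Pensia, A., Jog, V., Loh, P.-L.: Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765 (2022)
16. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48** (1992) 337–361
17. Rousu, J.: Optimal multivariate discretization for naive Bayesian classifiers is NP-hard. Tech. Rep. C-2003-8, Dept. of Computer Science, Univ. of Helsinki (2003)
18. Schervish, M.J.: A general method for comparing probability assessors. Ann. Statist. **17** (1989) 1856–1879
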